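\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\keff}{k_{\rm eff}}

\title{Multiplicity Control from a Shared Denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The horseshoe posterior is widely believed to correct for multiplicity by
learning its global scale. We prove a finite-sample form of this belief and
show that it is a property of the denominators of the prior. Let each
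coefficient be an arbitrary numerator divided by a local and a shared Cauchy
variable. Suppose that $k$ of the $p$ variables are arbitrary and the rest are
independent Gaussian noise. Then uncorrected credible intervals of level
$1-2u$ make at most $Cu(k+1)$ false discoveries on average, where $C$ is an
absolute constant, and this order is sharp. Thresholding the latent
${\rm Beta}(1/2,1/2)$ shrinkage coordinate at $u$ makes at most
$8u(1-2u)^{-3}(k+1)$. The bounds hold for normal means and, after an adjustment
of the prior that does not depend on the sample size or on $p$, for linear and
probit regression. They require no relation between $n$, $p$ and $k$, no
minimal signal strength, and no correct model for the response. In linear
regression, the total squared error of the posterior mean over the noise
variables is at most about $(k+1)/n$ relative to the mean square of the
response, with no factor $\log p$.
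\end{abstract}

\section{Introduction}
\label{sec:intro}

Every irrelevant variable in a regression is an opportunity for a false
discovery. If a coefficient is reported whenever its $95\%$ confidence interval
misses zero, the number of false reports grows in proportion to the number $p$
of candidates. Frequentist procedures prevent this by an explicit correction.
Users of hierarchical priors usually apply none, on the grounds that the
posterior makes its own adjustment \citep{SB}. For the horseshoe prior,
\begin{equation}
\theta_j\mid\lambda_j,\tau\sim N(0,\tau^2\lambda_j^2),\qquad
\lambda_j\sim C^+(0,1),\qquad \tau\mid\sigma\sim C^+(0,\sigma),
\label{eq:hs}
\end{equation}
\citet{CPS} observed such an adjustment in simulations and attributed it to the
global scale $\tau$, which decreases as noise variables are added.

The supporting theory known to us is asymptotic, and most of it concerns sparse
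normal means. \citet{DG} studied the testing risk of the horseshoe with $\tau$
matched to the sparsity. \citet{PSVb} allowed $\tau$ to be learned and bounded
the fraction of zero means that marginal credible intervals miss. \citet{BCV}
develop multiple-testing procedures for the horseshoe, and \citet{CR} obtained
false discovery rate control for empirical Bayes spike-and-slab priors. In
regression, \citet{SL} proved selection consistency for heavy-tailed priors
with a sufficiently small scale, under conditions on the sample size, the
design and the smallest signal. Finite-sample guarantees are available when a
posterior quantity serves as the statistic in a knockoff or randomization
procedure \citep{CFJL,ALM}. There the guarantee is supplied by the frequentist
procedure, so it does not tell us whether the posterior adjusts by itself.

Our starting point is the work of \citet{KDV}, who write horseshoe-type priors
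as ratios $X/Y$. They show that a Cauchy denominator gives the latent
coordinate $Y^2/(1+Y^2)$ a ${\rm Beta}(1/2,1/2)$ law for every numerator,
although its relation to the shrinkage of the posterior mean varies with the
numerator. They leave variable selection in regression open. We ask what the
denominators guarantee on their own, and find that they control multiplicity.

Our first contribution is an explicit bound for selection by the latent
coordinate. If all but $k$ of the variables are independent Gaussian noise,
thresholding its posterior mean at $u$ selects at most $8u(1-2u)^{-3}(k+1)$
noise variables on average. This holds for every numerator, sample size and
dimension, in normal means, linear regression and probit regression.

Second, we show that the posterior law of the local denominator stays close to
its Cauchy prior for all but $O(k+1)$ of the noise variables. We deduce that
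ordinary credible intervals of level $1-2u$ make at most $Cu(k+1)$ false
discoveries on average. The corresponding figure for confidence intervals is
$2u(p-k)$. Up to a constant, the shared denominator replaces the number of
irrelevant variables by the number of relevant ones.

Third, we bound the total error of the posterior mean on the noise variables.
The bound again does not involve $p$, and here the noise variables may be
correlated with one another.

All three results come from one mechanism. An exact identity requires the local
denominators to balance in the posterior, and each relevant variable can
disturb the balance by at most one unit. A noise variable pushes, on average,
in the opposite direction, by an amount that dominates its chance of being
selected. The noise variables must therefore share a budget of $k+1$, however
many of them there are.

Section~\ref{sec:setting} describes the priors and models, and
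Section~\ref{sec:balance} derives the budget. Sections~\ref{sec:kappa}
and~\ref{sec:intervals} treat selection by the latent coordinate and by
credible intervals. Section~\ref{sec:estimation} treats estimation, and
Section~\ref{sec:discussion} discusses the scope of the results. The longer
proofs are in the Appendix.

\section{Ratio Priors with a Shared Denominator}
\label{sec:setting}

Let $Y_0,Y_1,\ldots,Y_p$ be independent standard Cauchy variables, and let
$X\in\R^p$ be any random vector independent of them. We consider the prior
\begin{equation}
\Theta_j=\frac{X_j}{Y_0Y_j},\qquad j=1,\ldots,p.
\label{eq:prior}
\end{equation}
Independent normal $X_j$ give the horseshoe, with $\lambda_j=1/|Y_j|$ and
$\tau/\sigma=1/|Y_0|$. Cauchy and uniform $X_j$ give the Cauchy/Cauchy and
uniform/Cauchy priors of \citet{KDV} with a half-Cauchy global scale. The
coordinates of $X$ may be dependent and need have no moments.

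By symmetry of the $Y_j$, we may replace $X_j$ by $|X_j|$ and $Y_0$ by $|Y_0|$.
We do so throughout, so that a nonzero $\Theta_j$ has the sign of $Y_j$. For
$j=0,\ldots,p$, put
$$
t_j=-\log|Y_j|,\qquad
\kappa_j=\frac{Y_j^2}{1+Y_j^2}=\kappa(t_j),\qquad
\kappa(t)=\frac1{1+e^{2t}}.
$$
The density of $t_j$ and its score are
\begin{equation}
g(t)=\frac1{\pi\cosh t},\qquad \frac{g'(t)}{g(t)}=2\kappa(t)-1.
\label{eq:score}
\end{equation}
Thus the latent shrinkage coordinate is, up to an affine change, the score of
the log-denominator. This is the property of $\kappa_j$ that we use.

The posterior is computed from one of the following working models.

\paragraph{Normal means.}
The observation is $D\sim N_p(\theta,I_p)$, with $\theta=\Theta$.

\paragraph{Regression.}
Given an $n\times p$ design $W$, the response $D$ is a fixed function of a
vector with law $N_n(W\theta,\sigma^2I_n)$, where $\theta=\sigma\Theta$. The
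identity function gives linear regression, and the coordinatewise sign gives
probit regression. The joint prior is the law of $(X,Y_0,\ldots,Y_p)$
multiplied by
\begin{equation}
\sigma^2\,\psi(\sigma^2+\norm{\theta}^2)\,d\sigma,
\label{eq:sigma}
\end{equation}
where $\psi$ is any positive measurable function for which the posterior is
almost surely proper.

\medskip
In linear regression one may take $\psi=1$. The prior \eqref{eq:prior} is then
unchanged, and $\sigma$ has three fewer degrees of freedom than under
$d\sigma/\sigma$. For $n\geq4$ the posterior is proper for almost every $D$,
because the marginal mass of a bounded set is at most a multiple of
$\int\sigma^2\min(1,\sigma^{-n})\,d\sigma$. In probit regression one may take
$\psi(x)=e^{-x}$. Integrating out $\sigma$ then leaves the prior
\eqref{eq:prior} for the probit coefficients, reweighted by the bounded factor
$(1+\norm{\Theta}^2)^{-3/2}$. Corollary~\ref{cor:default} returns to the
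unadjusted priors.

We write $\Pi$ and $\langle\cdot\rangle$ for posterior probability and
expectation, and put $\bar\kappa_j=\langle\kappa_j\rangle$. The symbols $P$ and
$E$ refer to the true law of the data, which need not belong to the working
model. Let $Z_j$ be the observation $D_j$ in the normal means model, and the
$j$th column of $W$ in regression.

\begin{definition}[Null variable]
\label{def:null}
Variable $j$ is \emph{null} if $Z_j$ is standard Gaussian and independent of
all the other data. We fix a set $S$ of size $k$ such that every $j\notin S$ is
null.
\end{definition}

Nothing is assumed about the variables in $S$, or about the way the response
depends on them. The standard example is a design with independent $N(0,1)$
entries and a response that depends on $k$ columns. That dependence may be
nonlinear, the errors may be heavy-tailed, and $k$ may exceed $n$.

\section{The Balance Identity and the Cost of a Null Variable}
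\label{sec:balance}

Multiplying the shared denominator by a constant, and dividing all the local
ones by the same constant, leaves $\Theta$ unchanged. The data carry no
information about this operation, and this constrains the posterior.

\begin{lemma}[Balance identity]
\label{lem:balance}
Whenever the posterior is proper,
$$
\sum_{j=1}^p(2\bar\kappa_j-1)=2\bar\kappa_0-1.
$$
\end{lemma}

\begin{proof}
Given $X$, $\sigma$ and the signs, the likelihood and \eqref{eq:sigma} depend
on $(t_0,\ldots,t_p)$ only through the sums $t_0+t_j$. Translation invariance
of Lebesgue measure gives, for every real $h$,
$$
\left\langle\frac{g(t_0-h)}{g(t_0)}
\prod_{j=1}^p\frac{g(t_j+h)}{g(t_j)}\right\rangle=1.
$$
Since $|g'/g|\leq1$, we may differentiate at $h=0$ and apply \eqref{eq:score}.
\end{proof}

The identity is a fully Bayesian counterpart of the marginal likelihood
equation for $\tau$, which \citet{PSVa} analyzed asymptotically. For
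$j\notin S$, let $E_j$ and $P_j$ denote integration over $Z_j$ with the other
data held fixed, and define
$$
a_j=E_j(2\bar\kappa_j-1),\qquad
\keff=\sum_{i\in S}E(1-2\bar\kappa_i)\leq k.
$$
We call $a_j$ the \emph{cost} of the null variable $j$.
Lemma~\ref{lem:balance} gives the budget
\begin{equation}
\sum_{j\notin S}Ea_j\leq\keff+1\leq k+1.
\label{eq:budget}
\end{equation}

The budget is useful only if the costs cannot cancel. To see that they cannot,
we examine how the likelihood of $Y_j$ responds when $Z_j$ is partly resampled.
Let
$$
T_hf(z)=Ef\bigl(e^{-h}z+\sqrt{1-e^{-2h}}\,\xi\bigr),\qquad h\geq0,
$$
with $\xi$ standard Gaussian, be the Ornstein--Uhlenbeck semigroup. It
preserves Gaussian expectations, and its generator $L=\Delta-z\cdot\nabla$
satisfies $E(f_1Lf_2)=-E(\nabla f_1\cdot\nabla f_2)$ under the standard
Gaussian law; see \citet{BGL}.

\begin{lemma}[Resampling shifts the denominator]
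\label{lem:shift}
Fix $j$ and all data other than $Z_j=z$. There are functions
$M_t^\pm(z)\in[0,\infty]$ such that the posterior density of
$(\operatorname{sign}Y_j,t_j)$ at $(\pm,t)$ is proportional to
$g(t)M^\pm_t(z)$, and
\begin{equation}
M_t^-(z)=M_t^+(-z),\qquad T_hM_t^\pm\leq M_{t-h}^\pm,
\qquad t\in\R,\ h\geq0.
\label{eq:shift}
\end{equation}
\end{lemma}

\begin{proof}
Let $M_t^\pm$ be the likelihood at $Y_j=\pm e^{-t}$, integrated over all other
parameters. In the normal means model we first divide by the standard normal
density of $z$. The integrand then depends on $z$ through
$\exp(\theta_jz-\theta_j^2/2)$, and $T_h$ replaces $\theta_j$ by
$e^{-h}\theta_j$. This gives \eqref{eq:shift} with equality.

In regression use the coordinates $v=\sigma^2$ and $\tau=\sigma/Y_0$, so that
$\theta_i=\tau X_i/Y_i$ does not involve $v$. Up to a constant, the prior
weight of $(v,\tau)$ is
$$
\frac{v}{v+\tau^2}\,\psi(v+\norm{\theta}^2)\,dv\,d\tau .
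$$
Write the likelihood as $\ell(\eta+\theta_jz,v)$, where $\eta$ is the
contribution of the other columns. The symmetry in \eqref{eq:shift} is clear.
Because independent Gaussian variances add, $T_h$ turns the likelihood into
$\ell(\eta+\theta_j'z,v')$, where
$$
\theta_j'=e^{-h}\theta_j,\qquad v'=v+(1-e^{-2h})\theta_j^2.
$$
Now $v'+\theta_j'^2=v+\theta_j^2$, so the factor $\psi$ is unchanged, while
$v/(v+\tau^2)\leq v'/(v'+\tau^2)$. Substituting $v'$ for $v$ and enlarging its
range to $(0,\infty)$ proves the inequality.
\end{proof}

The power of $\sigma$ in \eqref{eq:sigma} was chosen to make the weight
increase in $v$. Monotone mixing over a variance has the same role in the
superharmonic priors of \citet{Stein}.

Lemma~\ref{lem:shift} is all that the selection results need to know about the
model and the numerator. For any family satisfying \eqref{eq:shift}, write
$$
M_t=M_t^++M_t^-,\qquad m=\int g(t)M_t\,dt,
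$$
and define the posterior of $Y_j$ and the cost $a_j$ from the weights
$gM^\pm/m$. Call the family \emph{regular} if, uniformly in $t$, the functions
$M_t^\pm$ are bounded, bounded away from zero, and have bounded derivatives of
each order in $z$.

\begin{remark}[Reduction to regular families]
\label{rem:regular}
The family $T_\varepsilon\{\min(M_t^\pm,B)\}+1/B$ is regular, and it satisfies
\eqref{eq:shift} by Jensen's inequality. Let $\varepsilon\downarrow0$ and then
$B\to\infty$. Since $0<m<\infty$ almost surely, the resulting posteriors of
$Y_j$ converge to the original one in total variation, in $P_j$-probability.
Their costs converge by bounded convergence. Hence an inequality
$P_j(A)\leq Ca_j$, where $A$ is an open condition on the posterior of $Y_j$,
need only be proved for regular families.
\end{remark}

\begin{proposition}[The cost dominates an information]
\label{prop:info}
For a regular family and any positive, smooth, integrable $w$ with $w'/w$
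bounded,
\begin{equation}
L\int w(t)M_t^\pm\,dt\leq\int w'(t)M_t^\pm\,dt.
\label{eq:super}
\end{equation}
In particular, $Lm\leq(2\bar\kappa_j-1)m$ and
$E_j\norm{\nabla\log m}^2\leq a_j$.
\end{proposition}

\begin{proof}
By \eqref{eq:shift}, $T_h\int w(t)M^\pm_t\,dt\leq\int w(t+h)M^\pm_t\,dt$, with
equality at $h=0$. Differentiating at $h=0$ gives \eqref{eq:super}. Now take
$w=g$, use \eqref{eq:score}, and note that
$E_j(Lm/m)=E_j\norm{\nabla\log m}^2$ by integration by parts.
\end{proof}

The last step is the logarithmic estimate for positive supersolutions used by
\citet{Moser}. It shows that every cost is nonnegative, and that a variable
with a small cost has little influence on the marginal likelihood. The next two
sections turn this into bounds on the probability of selection.

\section{Selection by the Latent Shrinkage Coordinate}
\label{sec:kappa}

The prior mean of $\kappa_j$ is $1/2$. For a fixed global scale,
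\citet[Sections 6.2 and 7.2]{KDV} show that its posterior mean tends to zero as
the signal grows, at a rate that depends on the numerator. It is therefore
natural to select variable $j$ when $\bar\kappa_j$ is small. The error bound
for this rule is the same for all numerators.

\begin{theorem}[False discoveries of the latent rule]
\label{thm:kappa}
For every numerator, every $n$ and $p$, and $0<u<1/2$,
\begin{equation}
E\,\#\{j\notin S:\bar\kappa_j<u\}\leq\frac{8u}{(1-2u)^3}\,(\keff+1).
\label{eq:kappa}
\end{equation}
\end{theorem}

The idea is that $m$ is a strict supersolution on the set where $j$ is
selected, and that this forces $\log m$ to have a large gradient nearby. A pair
of explicit test functions makes the argument quantitative. The details are in
Appendix~\ref{app:kappa}.

For $u=0.01$ the bound is below $0.09(k+1)$, whether there are ten null
variables or a billion. Learning $Y_0$ is essential. If $\tau$ is held fixed in
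the horseshoe normal means model, each null variable is selected with the same
positive probability, and the expected count is proportional to $p-k$.

\begin{remark}[An observable bound]
The quantity $\keff$ is at most the expected number of $i\in S$ with
$\bar\kappa_i<1/2$. Thus \eqref{eq:kappa} compares the false discoveries at
threshold $u$ with the true discoveries at threshold $1/2$. Moreover,
$\keff\leq E\sum_{i=1}^p(1-2\bar\kappa_i)_+$. The posterior output therefore
gives an unbiased estimate of an upper bound on the expected number of false
discoveries, without knowledge of $S$.
\end{remark}

\section{Selection by Credible Intervals}
\label{sec:intervals}

Credible intervals depend on the posterior sign of $\theta_j$, which does not
appear in the balance identity. To reach them, we prove that a small cost
constrains the whole posterior law of the local denominator. Let $F_C$ be the
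standard Cauchy distribution function, and put
$$
\Delta_j=\sup_{y\in\R}\,|\Pi(Y_j\leq y)-F_C(y)|.
$$

\begin{theorem}[Null denominators retain their prior law]
\label{thm:prior}
For each $\delta>0$ there is a constant $C_\delta$, depending on $\delta$
alone, such that for every numerator and every $n$ and $p$,
$$
E\,\#\{j\notin S:\Delta_j>\delta\}\leq C_\delta(\keff+1).
$$
\end{theorem}

The proof is a quantitative Liouville argument. A small cost implies that a
truncated mean of $M_t$ hardly decreases until $t$ is large. By
\eqref{eq:shift}, the likelihood at moderate $t$ then dominates a function that
has been smoothed for a long time. That function is almost constant, and the
constant is the same for both signs. The details are in
Appendix~\ref{app:prior}.

The equal-tailed credible interval of level $1-2u$ misses zero when
$\min\{\Pi(\theta_j\leq0),\Pi(\theta_j\geq0)\}<u$. Let $V_u$ be the number of
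$j\notin S$ for which this occurs.

\begin{theorem}[False discoveries of credible intervals]
\label{thm:interval}
There is an absolute constant $C$ such that, for every numerator, every $n$ and
$p$, and $0<u\leq1/4$,
$$
EV_u\leq Cu\,(\keff+1)\leq Cu\,(k+1).
$$
\end{theorem}

Theorem~\ref{thm:prior} gives the case $u=1/4$. The factor $u$ comes from
showing that the posterior log-odds of the sign of a null coefficient has tails
that decay at least as fast as logistic tails; see
Appendix~\ref{app:interval}. The next example shows that the order $u(k+1)$
cannot be lowered.

\begin{example}[Sharpness]
\label{ex:sharp}
In the normal means model take $X_j=1$, so that each $\Theta_j$ has the
Cauchy/Cauchy law. Let $k\geq2$ means equal $B$, and let the other $k-1$ means
be zero. Given $\tau=1/Y_0$, the marginal density $f_\tau$ of an observation is
the convolution of the $C(0,\tau)$ and $N(0,1)$ densities. Fix the errors and
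let $B\to\infty$. For $i\in S$ we have $\pi B^2f_\tau(D_i)\to\tau$, uniformly
for bounded $\tau$. The unnormalized posterior density of $\tau$, rescaled,
therefore converges uniformly on bounded sets to
$$
\frac{\tau^k}{1+\tau^2}\prod_{j\notin S}f_\tau(D_j).
$$
This function is of order $1/\tau$ at infinity and is not integrable. Hence
$\tau\to\infty$ in posterior probability, and the posterior of each null
$\theta_j$ tends to $N(D_j,1)$. Consequently
$$
EV_u\longrightarrow2u(k-1).
$$
The same limit occurs for any larger $p$ if we add null variables with $X_j=0$.
\end{example}

Because Theorem~\ref{thm:prior} holds for small $\delta$, it also applies to
rules that are only roughly comparable with those above. We give two
instances. The first is the rule of \citet{CPS}, which selects $j$ when
$\langle\kappa_j^\star\rangle<1/2$. Here $\kappa_j^\star=Y_j^2/(\rho+Y_j^2)$,
with $\rho=Y_0^{-2}$ for normal means and $\rho=nY_0^{-2}$ for linear
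regression \citep{PV}.

The second is the unadjusted posterior $\Pi'$, assumed proper, with expectation
$\langle\cdot\rangle'$. In linear regression $\Pi'$ uses $d\sigma/\sigma$, and
$\Pi$ is obtained from it by the weight $\omega=\sigma^3$. In probit regression
$\Pi'$ uses \eqref{eq:prior} as it stands, and the weight is
$\omega=(1+\norm{\Theta}^2)^{-3/2}$.

\begin{corollary}[The usual rule and the usual priors]
\label{cor:default}
In each of the following cases,
$E(V\mathbf 1_{\mathcal E})\leq C(k+1)$ for an absolute constant $C$.
\begin{itemize}
\item[(i)] $V$ counts the $j\notin S$ with $\langle\kappa_j^\star\rangle<1/2$,
and $\mathcal E=\{\Pi(\rho>1/4)\leq1/10\}$.
\item[(ii)] $V$ counts the $j\notin S$ whose $95\%$ interval under $\Pi'$ misses
zero, and
$\mathcal E=\{\langle\omega^2\rangle'\leq9(\langle\omega\rangle')^2\}$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) The function $y^2/(1/4+y^2)$ has Cauchy mean $2/3$ and total variation $2$.
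On $\mathcal E$ we thus have
$\langle\kappa_j^\star\rangle\geq2/3-2\Delta_j-1/10$, and selection implies
$\Delta_j>1/30$.

(ii) On $\mathcal E$, the Cauchy--Schwarz inequality gives
$\Pi(A)\leq3\Pi'(A)^{1/2}$ for every event $A$. Since $3\sqrt{0.025}<0.475$,
selection implies $\Delta_j>0.025$.

In both cases Theorem~\ref{thm:prior} applies.
\end{proof}

Both events can be checked from posterior draws. For the horseshoe
\eqref{eq:hs} with the prior $d\sigma/\sigma$, the event in (ii) asks only that
the posterior coefficient of variation of $\sigma^3$ be at most $\sqrt8$.

\section{Estimation Error on the Null Coefficients}
\label{sec:estimation}

Under a continuous prior, the posterior mean $\widehat\theta$ typically gives
every null variable a small nonzero coefficient. One might expect these errors
to accumulate as $p$ grows. The budget rules this out.

\begin{theorem}[Total error on the null variables]
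\label{thm:error}
Let the numerator and $p$ be arbitrary.
\begin{itemize}
\item[(i)] In the normal means model,
$E\sum_{j\notin S}\widehat\theta_j^{\,2}\leq k+1$.
\item[(ii)] Consider linear regression with $\psi=1$ and $n\geq5$. In place of
Definition~\ref{def:null}, suppose that the rows of $W_{S^c}$ are independent
$N(0,\Sigma)$ vectors, independent of $(D,W_S)$, for some positive definite
$\Sigma$. Then $\widehat\theta_{S^c}$ exists almost surely, and
$$
E\left(\widehat\theta_{S^c}^{\top}\Sigma\,\widehat\theta_{S^c}
\,\Big|\,D,W_S\right)\leq\frac{(k+1)\norm{D}^2}{(n-4)^2}.
$$
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:error}, resamples all the null variables at
once and identifies their posterior means with derivatives of $\log m$.

The quadratic form in (ii) is the excess prediction error caused by the null
variables. The bound is approximately $(k+1)/n$ times the mean square of the
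response, even when $p$ is exponentially larger than $n$. The coefficient of
$k$ in (i) is exact. In Example~\ref{ex:sharp} we have
$\widehat\theta_j\to D_j$ for $k-1$ null variables, so the lower limit of the
left side is at least $k-1$.

\begin{remark}[Where $k+1$ comes from]
Suppose that the local denominators have the densities $q_{a,b}$ of
\citet{KDV}, with tail index $\beta=2a$. The score of $t_j$ is then bounded
below by $-\beta$, and the proof of Theorem~\ref{thm:error} gives $\beta k+1$
in place of $k+1$. The tail index is thus the charge for each relevant
variable. The remaining unit is the origin index of the shared Cauchy
denominator.
\end{remark}

\section{Discussion and Conclusions}
\label{sec:discussion}

The multiplicity adjustment of the horseshoe holds in finite samples, and it
does not depend on the Gaussian numerator. It follows from the bounded score of
the Cauchy log-denominator, which limits the influence of each signal on the
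global scale, and from the fact that resampling a null variable acts like
enlarging its denominator. No step requires the posterior to concentrate near a
true parameter. For this reason the results extend to misspecified models and
to sample sizes at which consistent estimation is impossible.

The results also give an inferential meaning to the latent coordinate of
\citet{KDV}. Its relation to the shrinkage of a signal depends on the
numerator, but the bound on its false discoveries does not.

The scope has definite limits. We bound the expected number of false
discoveries, which is a different quantity from the false discovery rate, and
we make no claim about power. The constants in Theorems~\ref{thm:prior}
and~\ref{thm:interval} have not been evaluated, and the proofs would give large
values. The unadjusted regression priors are covered only on the event in
Corollary~\ref{cor:default}(ii). Most importantly, the selection theorems
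require Gaussian null variables that are independent of everything else.
Theorem~\ref{thm:error} allows correlation among the null variables, and we do
not know whether Theorem~\ref{thm:interval} does.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

In Appendices~\ref{app:kappa}--\ref{app:interval} we fix $j\notin S$ and all
data other than $Z_j$, and we drop the index $j$. Thus $E$ and $P$ refer to a
standard Gaussian $z$, and $a\in[0,1]$ is the cost. In each case we bound the
probability of selection by a multiple of $a$. Averaging over the other data,
summing over $j$ and applying \eqref{eq:budget} then proves the theorem. By
Remark~\ref{rem:regular}, we may assume that the family is regular.

\subsection{Proof of Theorem~\ref{thm:kappa}}
\label{app:kappa}

\begin{proof}
Let $H=\int g\kappa M_t\,dt=m\bar\kappa$, and put
$$
R=\frac1{2\bar\kappa},\qquad v=1-\frac1R,\qquad
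b=\frac1{1+2uR},\qquad c=1-b.
$$
Then $a=-Ev$. Since $(g\kappa)'=(4\kappa-3)g\kappa\leq g\kappa$,
Proposition~\ref{prop:info} gives
\begin{equation}
Lm\leq-vm,\qquad LH\leq H.
\label{eq:two}
\end{equation}
Define nonnegative $C^1$ functions of $R$ by $\varphi=1$ and $\chi=0$ for
$R<1$, and by
$$
\varphi=1+\tfrac12Rv^2(1-c^2),\qquad \chi=\tfrac12Rv^3b^2,\qquad R\geq1.
$$
Let a dot denote $R\,d/dR$, so that $\dot v=1/R$ and $\dot b=-bc$. With
$x=\nabla\log m$ and $y=\nabla\log H$, we have $\nabla\log R=x-y$. Integration
by parts gives
$$
E\left(\varphi\frac{Lm}m+\chi\frac{LH}H\right)=EQ,\qquad
Q=(\varphi-\dot\varphi)\norm x^2+(\dot\varphi-\dot\chi)\,x\cdot y
+(\chi+\dot\chi)\norm y^2.
$$

We claim that $Q\geq0$. This is clear for $R<1$. For $R\geq1$, differentiation
and the relation $Rv=R-1$ give
$$
\begin{aligned}
\varphi-\dot\varphi&=Rv^2bc^2+(1-v+vc^2),\\
\dot\varphi-\dot\chi&=2Rv^2b^2c+vb(1+c)(1-v+vc),\\
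\chi+\dot\chi&=Rv^2b^3+v^2b^2(\tfrac12+c).
\end{aligned}
$$
The first terms on the right contribute $Rv^2b\norm{cx+by}^2$ to $Q$. The
second terms form a nonnegative quadratic form provided that
$$
(1+c)^2(1-v+vc)^2\leq(2+4c)(1-v+vc^2).
$$
This holds because $v,c\in[0,1]$. Indeed, $(1+c)^2\leq2+4c$, and
$(1-v+vc)^2\leq1-v+vc^2$ by convexity of the square.

From $Q\geq0$ and \eqref{eq:two} we obtain $E(\chi-v\varphi)\geq0$. Therefore
$$
a\geq E\{v(\varphi-1)-\chi\}
=E(Rv^3bc;\,R\geq1)=\frac1{2u}E(v^3c^2;\,R\geq1),
$$
where we used $1-b^2-c^2=2bc$ and $c=2uRb$. On $\{\bar\kappa<u\}$ we have
$R>1$, $v>1-2u$ and $c>1/2$. Hence
$P(\bar\kappa<u)\leq8u(1-2u)^{-3}a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prior}}
\label{app:prior}

We use two standard facts about Gaussian measure \citep{BGL}. The first is the
Poincar\'e inequality $\operatorname{Var}f\leq E\norm{\nabla f}^2$, which is
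equivalent to $\norm{T_hf}_2\leq e^{-h}\norm f_2$ for $Ef=0$. The second is the
hypercontractive inequality of \citet{Nelson}, which states that
$\norm{T_hf}_q\leq\norm f_2$ when $e^{2h}\geq q-1\geq1$. Together they give
\begin{equation}
\norm{T_hf}_{64}\leq8e^{-h}\norm f_2
\qquad\text{if }Ef=0\text{ and }e^h\geq8.
\label{eq:hyper}
\end{equation}

\begin{proof}
We show that $P(\Delta>\delta)\leq C_\delta a$. The argument uses $a$ only as
an upper bound for the cost, so we may take $a>0$. We may also assume that $a$
is below a small absolute constant. The letter $C$ denotes absolute constants.
Multiply the family by a constant so that $F=\log m$ has mean zero.
Proposition~\ref{prop:info} and the Poincar\'e inequality give
\begin{equation}
EF^2\leq a.
\label{eq:F}
\end{equation}

\emph{Step 1: smoothing in $t$.} Put
$$
N_s^\pm=\frac12\int e^{-|t-s|}M_t^\pm\,dt,\qquad
N_s=N_s^++N_s^-,\qquad r_s=N_s/m.
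$$
The family $N_s^\pm$ satisfies \eqref{eq:shift}. Since
$e^{-|t-s|}\leq\pi e^{|s|}g(t)$, we have $r_s\leq2e^{|s|}$. The kernel
$e^{-|t|}/2$ inverts the operator $1-d^2/dt^2$, so
\begin{equation}
\int w(t)M_t^\pm\,dt=\int(w-w'')(s)N_s^\pm\,ds
\label{eq:invert}
\end{equation}
for smooth $w$ that decays exponentially together with its derivatives. Let
$$
g_1(s)=g(s)-g''(s)=\frac2{\pi\cosh^3s}.
$$
This is a probability density, and $g_1+|g_1'|\leq Ce^{-3|s|}$. Taking $w=g$
and $w=g'$ in \eqref{eq:invert} gives
\begin{equation}
\int g_1(s)\,Er_s\,ds=1,\qquad \int g_1'(s)\,Er_s\,ds\leq a.
\label{eq:moments}
\end{equation}

\emph{Step 2: the truncated mean decreases slowly.} Let $K=a^{-1/4}$ and
$\nu(s)=E\min(N_s,K)$. This function is bounded and continuous, and it is
nonincreasing by \eqref{eq:shift} and Jensen's inequality. The map
$x\mapsto\min(re^x,K)$ is $K$-Lipschitz, and $(r-K)_+\leq r^2/(4K)$. With
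\eqref{eq:F}, these facts give
$$
|\nu(s)-Er_s|\leq K\sqrt a+e^{2|s|}/K\leq2a^{1/4}e^{2|s|}.
$$
Write $\mu=-d\nu$, a nonnegative measure. Then \eqref{eq:moments} yields
$$
\int g_1\nu\,ds\geq1-Ca^{1/4},\qquad
\int g_1\,d\mu=\int g_1'\nu\,ds\leq Ca^{1/4}.
$$
Define $s_0$ by $e^{s_0}=a^{-1/16}$. The distribution function $G_1$ of $g_1$
satisfies $G_1\leq Ce^{3s_0}g_1$ on $(-\infty,s_0]$. Hence
$$
\int g_1\nu\,ds-\nu(s_0)\leq\int_{(-\infty,s_0]}G_1\,d\mu
\leq Ce^{3s_0}a^{1/4},
$$
and therefore $\nu(s_0)\geq1-Ca^{1/16}$.

\emph{Step 3: a lower bound for each sign.} Fix a sign and let
$f=\min(N_{s_0}^\pm,4e^{s_0})$. The truncation is inactive when $m\leq2$, and
$P(m>2)\leq Ca$ by \eqref{eq:F}. The variables $N_{s_0}^+$ and $N_{s_0}^-$ have
the same law, and $\min(\cdot,K)$ is subadditive. It follows that
$$
Ef\geq\tfrac12\nu(s_0)-KP(m>2)\geq\tfrac12-Ca^{1/16}\geq\tfrac14.
$$
Also $Ef^2\leq4e^{s_0}Ef$, so $\norm{f/Ef-1}_2\leq4e^{s_0/2}$. For
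$s\leq s_0/4$ we have $N_s^\pm\geq T_{s_0-s}f$, and \eqref{eq:hyper} gives
$$
\norm{(1-N_s^\pm/Ef)_+}_{64}\leq32e^{-s_0/4}=32a^{1/64}.
$$
Combining the last two displays, we obtain
$\|(\frac12-N_s^\pm)_+\|_{64}\leq Ca^{1/64}$ for $s\leq s_0/4$. The range
$s>s_0/4$ has $g_1$-mass at most $Ca^{3/64}$. By Minkowski's inequality,
\begin{equation}
\norm\Xi_{64}\leq Ca^{1/64},\qquad\text{where}\quad
\Xi=\sum_\pm\int g_1(s)\left(\tfrac12-N_s^\pm\right)_+ds.
\label{eq:Xi}
\end{equation}

\emph{Step 4: the posterior.} For $0<\eta\leq1$, let
$A_\eta=\{|F|\leq\eta,\ \Xi\leq\eta\}$. By \eqref{eq:F}, \eqref{eq:Xi} and
Markov's inequality, $P(A_\eta^c)\leq C\eta^{-64}a$. On $A_\eta$,
$$
\sum_\pm\int g_1(s)\left|N_s^\pm-\tfrac12\right|ds=m-1+2\Xi\leq4\eta.
$$
Let $\zeta$ be smooth with compact support, and apply \eqref{eq:invert} to
$w=\zeta g$. Since $|w-w''|$ is bounded by a multiple of $g_1$, and
$\int w''=0$, we obtain on $A_\eta$
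$$
\left|\frac1m\int\zeta gM_t^\pm\,dt-\frac12\int\zeta g\,dt\right|
\leq C_\zeta\eta,
$$
with $C_\zeta$ depending only on $\zeta$. The two terms are the posterior and
prior expectations of $\zeta(t)\mathbf 1(\pm Y>0)$.

Any sequence of probability laws satisfying these bounds with $\eta\to0$
converges vaguely on $\R\setminus\{0\}$ to the Cauchy law. The limit is a
probability law with a continuous distribution function, so the distribution
functions converge uniformly. Hence there is an $\eta>0$, depending only on
$\delta$, such that $\Delta\leq\delta$ on $A_\eta$. This proves
$P(\Delta>\delta)\leq C_\delta a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interval}}
\label{app:interval}

The proof combines the classical ground-state form of Hardy's inequality with
the Hermite form of the Gaussian covariance identity; for the latter see
\citet{HP}. Both are derived below.

\begin{proof}
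Let $H_\pm=\int gM_t^\pm\,dt$ and $U=H_-/m=\Pi(Y<0)$. Since
$\Pi(\theta\leq0)\geq U$, $\Pi(\theta\geq0)\geq1-U$, and $U$ has the same law as
$1-U$, it suffices to show that $P(U<u)\leq Cua$. Put
$\lambda=\log(H_-/H_+)$.

\emph{Step 1: a Hardy inequality.} Let $\chi:\R\to[0,1]$ be smooth and
nondecreasing, and set $H=H_-\exp\{-\int_0^\lambda\chi(x)\,dx\}$. Below, $\chi$
and $\chi'$ are evaluated at $\lambda$. By \eqref{eq:super},
$LH_\pm\leq H_\pm$. The chain rule gives
$$
\frac{LH}H=(1-\chi)\frac{LH_-}{H_-}+\chi\frac{LH_+}{H_+}
-\{\chi'+\chi(1-\chi)\}\norm{\nabla\lambda}^2
\leq1-\chi'\norm{\nabla\lambda}^2.
$$
For every polynomial $f$,
$$
-E\left(f^2\frac{LH}H\right)
=E\left(2f\nabla f\cdot\nabla\log H-f^2\norm{\nabla\log H}^2\right)
\leq E\norm{\nabla f}^2.
$$
Therefore
\begin{equation}
E\left(f^2\chi'\norm{\nabla\lambda}^2\right)\leq Ef^2+E\norm{\nabla f}^2.
\label{eq:hardy}
\end{equation}

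\emph{Step 2: a variance bound.} Let $J_r$ be the Hermite component of degree
$r$ of $\chi(\lambda)$, so that $LJ_r=-rJ_r$. Put $f=\sum_{r=1}^qJ_r/r$ and
$\Gamma_q=\sum_{r=1}^qEJ_r^2$. Orthogonality gives
$$
E\{\nabla(\chi(\lambda))\cdot\nabla f\}=\Gamma_q,\qquad
E\norm{\nabla f}^2+\sum_iE\norm{\nabla\partial_if}^2
=\sum_{r=1}^q\left(\frac1r+\frac{r-1}r\right)EJ_r^2=\Gamma_q.
$$
Apply the Cauchy--Schwarz inequality, and then \eqref{eq:hardy} to each
$\partial_if$:
$$
\Gamma_q^2\leq E\chi'\cdot
E\left(\chi'\norm{\nabla\lambda}^2\norm{\nabla f}^2\right)
\leq\Gamma_q\,E\chi'.
$$
Letting $q\to\infty$ yields
$\operatorname{Var}\chi(\lambda)\leq E\chi'(\lambda)$.

\emph{Step 3: the tail of $\lambda$.} Let $G$ be the distribution function of
$\lambda$. Take $\chi(\lambda)=\chi_0\{(\lambda-x)/\varepsilon\}$, where
$\chi_0$ increases smoothly from $0$ to $1$ on $[0,1]$. Integrate the variance
bound over $x\in(x_1,x_2)$ and let $\varepsilon\downarrow0$. This gives
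$$
\int_{x_1}^{x_2}G(1-G)\,dx\leq G(x_2)-G(x_1).
$$
Thus $G'\geq G(1-G)$ almost everywhere. Where $0<G<1$, the nondecreasing
function $\log\{G/(1-G)\}$ therefore increases by at least $x_2-x_1$ over
$[x_1,x_2]$.

Take $x_1=\log\{u/(1-u)\}$ and $x_2=-\log3$. We may assume $G(x_1)>0$, and
$G(x_2)\leq1/2$ by symmetry. Hence
$$
P(U\leq u)=G(x_1)\leq2e^{x_1-x_2}G(x_2)\leq8u\,P(U\leq1/4).
$$
Finally, $U\leq1/4$ implies $\Delta>1/5$, an event of probability at most
$C_{1/5}\,a$ by Appendix~\ref{app:prior}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}
\label{app:error}

\begin{proof}
In case (i), let $Z=D_{S^c}$, and let $m(Z)$ be the marginal likelihood divided
by the standard Gaussian density of $Z$. In case (ii), write
$W_{S^c}=Z\Sigma^{1/2}$, where $Z$ is a standard Gaussian matrix, and let
$m(Z)$ be the marginal likelihood. Hold the remaining data fixed, and let $T_h$
and $E$ act on all of $Z$.

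\emph{Step 1: the information bound.} As in Lemma~\ref{lem:shift}, $T_h$
multiplies $\theta_{S^c}$ by $e^{-h}$. In case (ii) it also adds
$(1-e^{-2h})\theta_{S^c}^\top\Sigma\theta_{S^c}$ to $v$. The substitution in
that lemma shows that $T_hm$ is at most the integral defining $m$, with
$g(t_j)$ replaced by $g(t_j+h)$ for all $j\notin S$.

In this integral, keep $\sigma$ fixed and substitute $t_j-h$ for each $t_j$,
$j\geq1$, and $t_0+h$ for $t_0$. This leaves $\Theta$ unchanged, and gives
$$
T_hm\leq m\left\langle\frac{g(t_0+h)}{g(t_0)}
\prod_{i\in S}\frac{g(t_i-h)}{g(t_i)}\right\rangle\leq e^{(k+1)h}m.
$$
The smooth function $\widetilde m=T_\varepsilon\min(m,B)+1/B$ also satisfies
$T_h\widetilde m\leq e^{(k+1)h}\widetilde m$. Hence
$$
E\norm{\nabla\log\widetilde m}^2=E(L\widetilde m/\widetilde m)\leq k+1.
$$
Along a suitable sequence, $\log\widetilde m\to\log m$ in probability. By the
Poincar\'e inequality, this sequence is bounded in the Gaussian Sobolev space
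$W^{1,2}$. Weak compactness gives $\log m\in W^{1,2}$ and
\begin{equation}
E\norm{\nabla\log m}^2\leq k+1.
\label{eq:total}
\end{equation}
In case (i), differentiation under the integral gives
$\nabla\log m=\widehat\theta_{S^c}$, which proves the claim.

\emph{Step 2: the regression coefficients.} Put $\gamma=1/\sigma$. Up to a
constant, $m(Z)$ is the prior expectation over $\Theta$ of
$$
\int_0^\infty\gamma^{n-4}
\exp\left(-\tfrac12\norm{\gamma D-W\Theta}^2\right)d\gamma.
$$
For a vector $b$, replacing $Z$ by $Z+Db^\top$ replaces $\gamma$ in the
exponent by $\gamma'=\gamma-b^\top\Sigma^{1/2}\Theta_{S^c}$. Change variables
to $\gamma'$ and discard the range $\gamma'\leq0$. Since $\theta=\Theta/\gamma'$
in the resulting integral,
$$
\frac{m(Z+Db^\top)}{m(Z)}\geq
\left\langle\bigl(1+b^\top\Sigma^{1/2}\theta_{S^c}\bigr)_+^{\,n-4}\right\rangle.
$$
For each $b$ the left side is almost surely finite. Taking $b$ to be plus or
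minus a coordinate vector shows that $\theta_{S^c}$ has a posterior mean. By
convexity, the right side is at least
$1+(n-4)b^\top\Sigma^{1/2}\widehat\theta_{S^c}$.

Now take logarithms, and let $b\to0$ from both sides along each coordinate
axis. The difference quotients of $\log m$ converge locally in $L^2$ to its
weak derivatives, so almost surely
$$
(n-4)\,\Sigma^{1/2}\widehat\theta_{S^c}=(\nabla\log m)^\top D.
$$
The Cauchy--Schwarz inequality and \eqref{eq:total} complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahn et al.(2022)]{ALM}
Ahn, T., Lin, L. and Mei, S. (2022). Near-optimal multiple testing in Bayesian
linear models with finite-sample FDR control. arXiv:2211.02778.

\bibitem[Bakry et al.(2014)]{BGL}
Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of
Markov Diffusion Operators}. Springer.

\bibitem[Banerjee et al.(2026)]{BCV}
Banerjee, S., Castillo, I. and Villers, F. (2026). Multiple testing with the
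horseshoe. arXiv:2606.30375.

\bibitem[Cand\`es et al.(2018)]{CFJL}
Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold:
`model-X' knockoffs for high dimensional controlled variable selection.
\emph{J. R. Stat. Soc. B} 80, 551--577.

\bibitem[Carvalho et al.(2010)]{CPS}
Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator
for sparse signals. \emph{Biometrika} 97, 465--480.

\bibitem[Castillo and Roquain(2020)]{CR}
Castillo, I. and Roquain, E. (2020). On spike and slab empirical Bayes multiple
testing. \emph{Ann. Statist.} 48, 2548--2574.

\bibitem[Datta and Ghosh(2013)]{DG}
Datta, J. and Ghosh, J. K. (2013). Asymptotic properties of Bayes risk for the
horseshoe prior. \emph{Bayesian Anal.} 8, 111--132.

\bibitem[Houdr\'e and P\'erez-Abreu(1995)]{HP}
Houdr\'e, C. and P\'erez-Abreu, V. (1995). Covariance identities and
inequalities for functionals on Wiener and Poisson spaces. \emph{Ann. Probab.}
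23, 400--419.

\bibitem[Kulkarni et al.(2026)]{KDV}
Kulkarni, R., DasGupta, A. and Vidakovic, B. (2026). Horseshoe-type shrinkage
from ratio-generated priors. arXiv:2611.33330.

\bibitem[Moser(1961)]{Moser}
Moser, J. (1961). On Harnack's theorem for elliptic differential equations.
\emph{Comm. Pure Appl. Math.} 14, 577--591.

\bibitem[Nelson(1973)]{Nelson}
Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.

\bibitem[Piironen and Vehtari(2017)]{PV}
Piironen, J. and Vehtari, A. (2017). Sparsity information and regularization in
the horseshoe and other shrinkage priors. \emph{Electron. J. Stat.} 11,
5018--5051.

\bibitem[Scott and Berger(2010)]{SB}
Scott, J. G. and Berger, J. O. (2010). Bayes and empirical-Bayes multiplicity
adjustment in the variable-selection problem. \emph{Ann. Statist.} 38,
2587--2619.

\bibitem[Song and Liang(2023)]{SL}
Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for
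high-dimensional regression. \emph{Sci. China Math.} 66, 409--442.

\bibitem[Stein(1981)]{Stein}
Stein, C. M. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.} 9, 1135--1151.

\bibitem[van der Pas et al.(2017a)]{PSVa}
van der Pas, S., Szab\'o, B. and van der Vaart, A. (2017a). Adaptive posterior
contraction rates for the horseshoe. \emph{Electron. J. Stat.} 11, 3196--3225.

\bibitem[van der Pas et al.(2017b)]{PSVb}
van der Pas, S., Szab\'o, B. and van der Vaart, A. (2017b). Uncertainty
quantification for the horseshoe (with discussion). \emph{Bayesian Anal.} 12,
1221--1274.

\end{thebibliography}
\end{document}
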